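# A Sharp Weight-Decay Threshold for the Stability and Generalization of Adaptive Optimization Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Decoupled weight decay is widely believed to make adaptive optimizers more stable. We test this belief on smooth, strongly convex losses with condition number $\kappa>1$ over a box $[-R,R]^d$. For Adagrad-type schedules with a small stabilizer and decay $\lambda$, the worst-case normalized generalization error is $\Theta(1/n)$ when $\lambda=0$. It is $\Theta(1/\sqrt n)$ when $0<\lambda R<2\sqrt\kappa/(1+\kappa)$, and $\Theta(1)$ when $\lambda R$ exceeds this value. Constant error occurs in dimension $O(n\log n)$ and from every initialization. It also occurs for AdamW with fixed $\beta_1\le\beta_2$ and a small constant step size, whenever $\lambda R\ge1$.

## 1 Introduction

Adaptive methods such as Adagrad [2] and Adam [3] divide each gradient coordinate by a running estimate of its size. AdamW [4] also shrinks the weights by a term that bypasses this division. The usual reason to prefer such decoupled decay to an $\ell_2$ penalty is better generalization.

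Nguyen, Pham, Reddi and Póczos [1] supported this view through algorithmic stability. They argued that both a large $\beta_2$ and weight decay make adaptive methods more stable, and they proved an $O(1/n)$ bound for AdamW that does not grow with the number of iterations. For $L$-smooth losses and stabilizer $\epsilon$, that bound needs $\lambda\sqrt\epsilon\gtrsim L$, unless the second-moment estimates are assumed to be bounded below. Such a condition is natural for non-convex losses. For strongly convex losses one would hope to drop it, because SGD and empirical risk minimization are then stable without any regularization.

We show that the condition cannot be dropped, and that the decay itself is the cause. Consider the scalar loss $\frac H2(x-x^*)^2$ with random curvature $H\in[\gamma,L]$, and let $\kappa=L/\gamma$. For $x<x^*$, the mean normalized update is $\mathbb EH/\sqrt{\mathbb EH^2}$, whatever the distance to $x^*$. By Kantorovich's inequality, its smallest possible value is

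$$\theta_\kappa=\frac{2\sqrt\kappa}{1+\kappa}.$$

Once $\lambda x$ can exceed $\theta_\kappa$, the decay can hold the iterate at a fixed distance from $x^*$. There the curvature exerts no restoring force, so small changes in the data can be amplified.

**Our contributions.** First, for Adagrad-type schedules with $\lambda R<\theta_\kappa$, we prove convergence to a unique equilibrium and a dimension-free stability bound of order $1/n+\lambda R/\sqrt n$. Second, we show that this rate is attained in mean estimation. Third, for every $\kappa>1$ and $\lambda R>\theta_\kappa$, we construct problems whose generalization error is a constant fraction of the range of the loss, however large $n$ is. Without decay, the same method solves these problems exactly. Finally, we extend the construction to constant $\beta_2$ and constant step size, which is the setting of the AdamW bound in [1]. All results allow momentum.

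## 2 Related Work

**Convergence.** Barakat and Bianchi [7] analyzed Adam through an ODE. Dereich and Jentzen [8] introduced the averaged update for fixed $\beta_2$ that we use in Section 5. Xie and Li [9] related full-batch AdamW to the constraint $\|x\|_\infty\le1/\lambda$. The closest work on the dynamics is by Wang and Ning [10, 11]. They study the unconstrained form of our equilibrium condition and prove convergence when $\lambda$ is below a problem-dependent constant. They also show that state-dependent second moments can sustain motion near a degenerate minimum. Our threshold is explicit and concerns generalization. Our stochastic approximation arguments follow Benaïm [12] and Borkar [13].

**Stability.** Uniform stability is due to Bousquet and Elisseeff [5] and was applied to SGD by Hardt, Recht and Singer [6]. After [1], further upper bounds for AdamW and its variants appeared in [14, 15]. Those of [15] improve with weight decay. Lower bounds are known for SGD [16] and for Nesterov's method [17]. We know of no earlier bound in which weight decay causes a constant generalization error on strongly convex losses.

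**Generalization.** Adaptive methods can generalize poorly in underdetermined linear models [18] and in two-layer networks [19, 20]. For convex losses with an $\ell_2$ penalty, Zou et al. [19] show that Adam and gradient descent reach essentially the same solution. Our construction borrows three ideas: loss terms supported near well-separated codewords [21], storing the sample in the iterate [22], and emulating a circuit with a training algorithm [23]. Those works use nonsmooth or non-convex losses, or a badly chosen empirical minimizer. Here every Hessian can be arbitrarily close to the identity.

## 3 Preliminaries

### 3.1 Generalization error

Fix $0<\gamma\le L$ and $R>0$. A *problem* consists of a dimension $d$, a data distribution, and a loss $f$ with $f(\cdot,z)\in C^2(\mathbb R^d)$ and

$$\gamma I\preceq\nabla^2f(x,z)\preceq LI\qquad\text{for all }x,z.$$

We assume that $f$ and its gradient are uniformly bounded on $\Omega=[-R,R]^d$, and put $\mu=\sup_{x\in\Omega,z}\|\nabla f(x,z)\|$. Norms are Euclidean unless marked. Products, quotients and roots of vectors are coordinatewise.

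Let $S=(z_1,\dots,z_n)$ be an i.i.d. sample, and let $\mathbb E_S$ denote the average over its elements. Put $F=\mathbb Ef(\cdot,z)$ and $F_S=\mathbb E_Sf(\cdot,z)$. For an algorithm with iterates $x_T\in\Omega$, define

$$\mathrm{gen}_T=\mathbb E[F(x_T)-F_S(x_T)],\qquad \mathcal G_n=\sup_{\text{problems}}\ \frac{\gamma}{\mu^2}\limsup_{T\to\infty}|\mathrm{gen}_T|.$$

Strong convexity gives $\mu\ge\gamma R\sqrt d$. Subtracting $f(0,z)$ from the loss gives $|\mathrm{gen}_T|\le2\mu R\sqrt d$. Hence every algorithm has $\mathcal G_n\le2$.

### 3.2 Algorithmic stability

Two samples are *neighbors* if they differ in one element. An algorithm is *$\varepsilon_{\rm stab}$-uniformly stable* if its outputs $x,x'$ on any two neighbors satisfy $\sup_z\mathbb E|f(x,z)-f(x',z)|\le\varepsilon_{\rm stab}$. Its expected generalization error is then at most $\varepsilon_{\rm stab}$ in absolute value [6, Theorem 2.2]. Our lower bounds on $\mathrm{gen}_T$ are therefore also lower bounds on uniform stability.

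### 3.3 Adaptive optimization methods with weight decay

Fix $\epsilon>0$, $\lambda\ge0$ and $\beta_1\in[0,1)$. Start from any $x_0\in\Omega$ and $m_0=v_0=0$. With independent uniform indices $i_t$ and $g_t=\nabla f(x_{t-1},z_{i_t})$, set

$$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=(1-\alpha_t)v_{t-1}+\alpha_tg_t^2,$$

$$s_t=\sqrt{v_t+\epsilon},\qquad x_t=\Pi\big((1-\eta_t\lambda)x_{t-1}-\eta_tm_t/s_t\big).$$

Here $\alpha_t\in(0,1]$ and $\Pi$ clips each coordinate to $[-R,R]$. This is the AdamW update of [1], with momentum added and the compact domain enforced.

Call a positive deterministic sequence *regular* if it is $o(1/\log t)$ and has infinite sum. We consider three regimes.

- **(L) Long memory.** Both $\eta_t$ and $\alpha_t$ are regular. This includes the schedule $\eta_t=c/t$, $\alpha_t=\alpha/t$ of [1].
- **(F) Fixed memory.** Here $\alpha_t=1-\beta_2$ with $0<\beta_2<1$ and $\beta_1\le\beta_2$, and $\eta_t$ is regular.
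- **(C) Constant parameters.** As in (F), but with $\eta_t=\eta$.

A schedule in (L) is of *Adagrad type* if $\alpha_t/\eta_t\to0$. The standard Adagrad choice $\eta_t=c/\sqrt t$, $\alpha_t=1/t$ is an example.

We may change the units of $x$ and $f$, adjusting $\eta_t,\lambda,\epsilon$ accordingly. This preserves the algorithm and the quantities $\kappa$, $\lambda R$, $\sqrt\epsilon/(\gamma R)$ and $\gamma\,\mathrm{gen}_T/\mu^2$.

## 4 Stability below the threshold

For $x\in\Omega$ and a vector $s\ge\sqrt\epsilon$, define

$$\sigma_S(x)=\sqrt{\mathbb E_S[\nabla f(x,z)^2]+\epsilon},\qquad X_S(s)=\arg\min_{x\in\Omega}\Big\{F_S(x)+\frac\lambda2\sum_js_jx_j^2\Big\}.$$

An *equilibrium* of $S$ is a point with $x=X_S(\sigma_S(x))$. In the interior of $\Omega$ this means $\nabla F_S(x)+\lambda\sigma_S(x)x=0$. Put

$$\rho=\min\{1,\lambda R\},\qquad \Gamma=\frac{\gamma+L}{4}(\theta_\kappa^2-\rho^2)+\lambda\sqrt\epsilon.$$

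In particular, $\Gamma>0$ whenever $\lambda R<\theta_\kappa$. As in [1], we control the parameters and the second moments together.

**Lemma 1.** *Every sample has an equilibrium. If $x'$ is an equilibrium of $S'$ and $x=X_S(s)$, then*

$$\Gamma\|x-x'\|+\rho\|\sigma_S(x)-\sigma_S(x')\|\le\rho\|s-\sigma_{S'}(x')\|+\|\nabla F_S(x')-\nabla F_{S'}(x')\|.$$

**Theorem 1.** *If $\Gamma>0$, every sample $S$ has a unique equilibrium $x_S$. For neighbors $S,S'$,*

$$\sup_z|f(x_S,z)-f(x_{S'},z)|\le\frac{\mu^2}{\Gamma}\left(\frac2n+\rho\min\left\{\sqrt{\frac2n},\ \frac{\mu}{n\sqrt\epsilon}\right\}\right).\tag{1}$$

Both proofs are in Appendix A. The next theorem, proved in Appendix B, shows that the algorithm finds this equilibrium.

**Theorem 2.** *If $\Gamma>0$ and the schedule is of Adagrad type, then $x_T\to x_S$ in mean square for every $S$ and $x_0$. Consequently, $\lim_T|\mathrm{gen}_T|$ is at most the right side of (1).*

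The $n^{-1/2}$ term arises because one example can change a root mean square by $\mu/\sqrt n$, and the decay passes this change on to the weights. The term is necessary.

**Theorem 3.** *Let $\lambda R<1$ and $\sqrt\epsilon\le\gamma R$. For every $n$ there is a mean estimation problem, with $d=2n$ and $\nabla^2f=\gamma I$, on which every schedule of Adagrad type has*

$$\lim_T\mathrm{gen}_T\ge\frac{\mu^2}{2100\,\gamma}\left(\frac1n+\frac{\lambda R}{\sqrt n}\right).$$

The proof is in Appendix C.

**Remark 1.** An $\ell_2$ penalty has no such cost. Apply Theorem 2 with $\lambda=0$ to $f+\frac{\lambda'}2\|x\|^2$. The iterates converge to the regularized empirical minimizer, which is $2\mu^2/((\gamma+\lambda')n)$-uniformly stable for every $\lambda'\ge0$.

## 5 Instability above the threshold

We first describe the averaged update. For a bounded random variable $G$ with independent copies $G_0,G_1,\dots$, let

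$$\Phi_\epsilon(G)=\frac{\mathbb EG}{\sqrt{\epsilon+\mathbb EG^2}}\ \text{ in (L)},\qquad \Phi_\epsilon(G)=\mathbb E\frac{\sum_ka_kG_k}{\sqrt{\epsilon+\sum_kw_kG_k^2}}\ \text{ in (F) and (C)},$$

where $a_k=(1-\beta_1)\beta_1^k$ and $w_k=(1-\beta_2)\beta_2^k$. A function on $S$ is treated as a random variable under the uniform law. Put $p=1/(1+\kappa)$. Let $\theta_*$ be the value of $\Phi_0$ on a variable that equals $\kappa$ with probability $p$ and $1$ otherwise.

**Lemma 2.** *Let $\kappa>1$.*

*(a) In (L), $\theta_*=\theta_\kappa$. In (F) and (C), $\theta_*<1$ and $|\theta_*-\theta_\kappa|\le\kappa^3\sqrt{1-\beta_2}$.*

*(b) Suppose $\lambda R>\theta_*$. There are $1<h_-<h_+<\kappa$ and functions $\psi,\zeta$ on $\{h_-,h_+\}$, with $\psi$ nowhere zero, such that the following holds for random variables $H\in\{h_-,h_+\}$. If $\mathbb P(H=h_+)=p$, then*

$$\theta:=\Phi_0(H)\in(0,\lambda R),\qquad\mathbb E\zeta(H)=0,\qquad\mathbb E[\psi(H)\zeta(H)]=1.$$

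*If $\mathbb P(H=h_+)=\hat p$, $\epsilon'\in[0,1]$, and $e$ is a random variable on the same space with $\|e\|_\infty\le1/2$, then*

$$\Phi_{\epsilon'}(H)=\theta+O(|\hat p-p|+\epsilon'),\qquad\partial_{\epsilon'}\Phi_{\epsilon'}(H)=O(1),\tag{2}$$

$$\Phi_{\epsilon'}(H+e)=\Phi_{\epsilon'}(H)+\mathbb E[\psi(H)e]+O\big((|\hat p-p|+\epsilon'+\|e\|_\infty)\,\mathbb E|e|\big).\tag{3}$$

*The implied constants depend only on $\kappa$.*

The proof is in Appendix D. Above the threshold we do not prove that the iterates converge. We use a property of their set of limit points instead. Fix $S$, and let $G_j(x)$ be the function $z\mapsto-\partial_jf(x,z)$ on $S$. Define the drift

$$D_j(x,\tilde x)=\begin{cases}\mathbb E_SG_j(x)\big/\sqrt{\epsilon+\mathbb E_S[G_j(\tilde x)^2]}-\lambda x_j&\text{in (L)},\\ \Phi_\epsilon(G_j(x))-\lambda x_j&\text{in (F) and (C)}.\end{cases}$$

**Definition 1.** A nonempty compact set $\Lambda\subset\Omega$ is *balanced* if, for every coordinate $j$:

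- when $\max_\Lambda x_j>-R$, some $x,\tilde x\in\Lambda$ with $x_j$ maximal satisfy $D_j(x,\tilde x)\ge0$;
- when $\min_\Lambda x_j<R$, some $x,\tilde x\in\Lambda$ with $x_j$ minimal satisfy $D_j(x,\tilde x)\le0$.

**Lemma 3.** *In (L) and (F), the set of limit points of $(x_t)$ is almost surely balanced. In (C), if an open set $U$ contains every balanced set, then $\liminf_T\mathbb P(x_T\in U)\to1$ as $\eta\to0$.*

The proof is in Appendix E. We can now state the main lower bound.

**Theorem 4.** *Fix a regime, and let $\kappa>1$ and $\lambda R>\theta_*$. There are $c,C,n_0>0$, depending only on $\kappa$, $\lambda R$ and, in (F) and (C), on $\beta_1,\beta_2$, with the following property. For every $n\ge n_0$ there is a problem with $d\le Cn\log n$ such that:*

1. *All losses $f(\cdot,z)$ vanish at a common minimizer in the interior of $\Omega$.*
2. *If $\lambda\sqrt\epsilon\le c\gamma$, then from every initial point*
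$$\liminf_T\mathrm{gen}_T\ge c\,\mu^2/\gamma.$$
*This holds for every schedule in (L) or (F), and for all sufficiently small $\eta$ in (C).*
3. *In (L) and (F), if the decay is set to zero, the iterates converge almost surely to the common minimizer.*

The proof is in Appendix F. We perturb a quadratic with random curvatures so that pairs of coordinates act as logic gates. By (3), a coordinate responds to a centered perturbation, to first order, only if the perturbation is correlated with its own curvature. A coupling can therefore act in one direction, although the Hessian is symmetric. The gates amplify the $1/n$ influence of each example and compute an error-correcting encoding of the sample. A last small term lowers the loss on the encoded examples.

Theorems 1–4 together locate the threshold exactly.

**Corollary 1.** *Let $\kappa>1$, and use a schedule of Adagrad type. If $\lambda R<\theta_\kappa$ and $\sqrt\epsilon\le\gamma R$, then*

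$$\frac1{2100}\left(\frac1n+\frac{\lambda R}{\sqrt n}\right)\le\mathcal G_n\le\frac{4}{1-\lambda R/\theta_\kappa}\left(\frac1n+\frac{\lambda R}{\sqrt n}\right).$$

*If $\lambda R>\theta_\kappa$, $\lambda\sqrt\epsilon\le c\gamma$ and $n\ge n_0$, then $c\le\mathcal G_n\le2$.*

The first upper bound uses $\Gamma\ge\frac{\gamma L}{\gamma+L}(1-\rho^2/\theta_\kappa^2)\ge\frac\gamma2(1-\lambda R/\theta_\kappa)$.

**Remark 2.** We also have $\Gamma>0$ whenever $\lambda\sqrt\epsilon>(L-\gamma)^2/(4(L+\gamma))$. So, for a schedule of Adagrad type and a single problem from Theorem 4, the error is small for weak decay, large for intermediate decay, and small again for strong decay. For fixed $\kappa>1$ and $\lambda R>\theta_*$, Theorem 4 shows that a condition $\lambda\sqrt\epsilon\gtrsim L$, as in [1], is necessary for a bound $o(\mu^2/\gamma)$ that holds for all small step sizes.

**Remark 3.** In our examples $\mu$ is of order $\gamma R\sqrt d$, the least possible order. In Theorem 4 we have $0\le f\le\mu^2/(2\gamma)$ on $\Omega$. Dividing $f$ and $\sqrt\epsilon$ by $\mu^2/\gamma$ leaves the iterates unchanged and gives losses in $[0,1]$ with error at least $c$. In these units the stabilizer must satisfy $\sqrt\epsilon\lesssim1/(Rd)$. The dimension is optimal up to the logarithm, since the standard chaining bound gives $|\mathrm{gen}_T|=O\big((\mu^2/\gamma)\sqrt{d/n}\big)$.

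## 6 Conclusion

On strongly convex losses, decoupled weight decay can make an adaptive method less stable. For Adagrad-type schedules it first slows the worst-case rate from $1/n$ to $1/\sqrt n$. Beyond $\lambda R=2\sqrt\kappa/(1+\kappa)$ it removes every nontrivial dimension-free guarantee, unless $\lambda\sqrt\epsilon$ is comparable to the curvature. Letting $\beta_2$ tend to one does not prevent this.

Our results concern long runs with one example per step, and the step size in (C) may depend on $n$ and $\epsilon$. The matching upper bound is proved only for schedules of Adagrad type. It extends to other schedules in (L) whenever the iterates converge almost surely, because a balanced singleton is an equilibrium. The critical case $\lambda R=\theta_\kappa$ and the exact threshold for fixed $\beta_2$ remain open.

## References

[1] H. Nguyen, H. Pham, S. J. Reddi, B. Póczos. On the algorithmic stability and generalization of adaptive optimization methods. arXiv:2211.03970, 2022.

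[2] J. Duchi, E. Hazan, Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 2011.

[3] D. Kingma, J. Ba. Adam: A method for stochastic optimization. *ICLR*, 2015.

[4] I. Loshchilov, F. Hutter. Decoupled weight decay regularization. *ICLR*, 2019.

[5] O. Bousquet, A. Elisseeff. Stability and generalization. *JMLR*, 2002.

[6] M. Hardt, B. Recht, Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. *ICML*, 2016.

[7] A. Barakat, P. Bianchi. Convergence and dynamical behavior of the ADAM algorithm for nonconvex stochastic optimization. *SIAM J. Optim.*, 2021.

[8] S. Dereich, A. Jentzen. Convergence rates for the Adam optimizer. arXiv:2407.21078, 2024.

[9] S. Xie, Z. Li. Implicit bias of AdamW: $\ell_\infty$-norm constrained optimization. *ICML*, 2024.

[10] B. Wang, N. Ning. On the convergence of continuous-time AdamW. arXiv:2611.20437, 2026.

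[11] B. Wang, N. Ning. Residence and escape in stochastic AdamW. arXiv:2612.09576, 2026.

[12] M. Benaïm. Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, 1999.

[13] V. Borkar. Stochastic approximation with two time scales. *Systems & Control Letters*, 1997.

[14] M. Lashkari, A. Gheibi. Lipschitzness effect of a loss function on generalization performance of deep neural networks trained by Adam and AdamW optimizers. arXiv:2303.16464, 2023.

[15] F. Huang, G. Zhang, S. Chen. HomeAdam: Adam and AdamW algorithms sometimes go home to obtain better provable generalization. arXiv:2603.02649, 2026.

[16] Y. Zhang, W. Zhang, S. Bald, V. Pingali, C. Chen, M. Goswami. Stability of SGD: Tightness analysis and improved bounds. arXiv:2102.05274, 2021.

[17] A. Attia, T. Koren. Algorithmic instabilities of accelerated gradient descent. *NeurIPS*, 2021.

[18] A. Wilson, R. Roelofs, M. Stern, N. Srebro, B. Recht. The marginal value of adaptive gradient methods in machine learning. *NeurIPS*, 2017.

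[19] D. Zou, Y. Cao, Y. Li, Q. Gu. Understanding the generalization of Adam in learning neural networks with proper regularization. arXiv:2108.11371, 2021.

[20] X. Tang, H. Zhang, Y. Cao, D. Zou. Understanding the generalization of stochastic gradient Adam in learning neural networks. arXiv:2510.11354, 2025.

[21] V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NeurIPS*, 2016.

[22] M. Schliserman, U. Sherman, T. Koren. The dimension strikes back with gradients: Generalization of gradient methods in stochastic convex optimization. arXiv:2401.12058, 2024.

[23] E. Abbe, C. Sandon. Poly-time universality and limitations of deep learning. arXiv:2001.02992, 2020.

[24] D. Spielman. Linear-time encodable and decodable error-correcting codes. *IEEE Trans. Inf. Theory*, 1996.

[25] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

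## A Proofs of Lemma 1 and Theorem 1

The point $x=X_S(s)$ is characterized by

$$\langle\nabla F_S(x)+\lambda sx,\ y-x\rangle\ge0\quad\text{for all }y\in\Omega.\tag{4}$$

Adding two such inequalities shows that $X_S$ is $(\lambda R/\gamma)$-Lipschitz. Brouwer's theorem, applied to $X_S\circ\sigma_S$, gives an equilibrium.

Let $x'$ be an equilibrium of $S'$, and put $s'=\sigma_{S'}(x')$. Apply (4) at $x'$, with $y$ obtained by setting the $j$th coordinate to zero. This gives $\lambda s_j'|x_j'|\le|\partial_jF_{S'}(x')|\le s_j'$. Hence $\lambda\|x'\|_\infty\le\rho$.

Put $\Delta=\|x-x'\|$ and $Y^2=\mathbb E_S\|\nabla f(x,z)-\nabla f(x',z)\|^2$. The lemma is trivial if $\Delta=0$. Applying [25, Theorem 2.1.12] to each loss and averaging gives

$$\langle\nabla F_S(x)-\nabla F_S(x'),x-x'\rangle\ge\frac{Y^2+\gamma L\Delta^2}{\gamma+L}.$$

Add the inequalities (4) for $x$ and $x'$, and write $sx-s'x'=s(x-x')+(s-s')x'$. We obtain

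$$\frac{Y^2+\gamma L\Delta^2}{\gamma+L}+\lambda\sqrt\epsilon\,\Delta^2\le\Delta\big(\rho\|s-s'\|+\|\nabla F_S(x')-\nabla F_{S'}(x')\|\big).$$

The left side equals $\frac{Y^2}{\gamma+L}+\frac{\gamma+L}4\rho^2\Delta^2+\Gamma\Delta^2$, which is at least $\rho Y\Delta+\Gamma\Delta^2$. The triangle inequality in each coordinate gives

$$\|\sigma_S(x)-\sigma_S(x')\|\le Y\le L\Delta.\tag{5}$$

Dividing by $\Delta$ proves Lemma 1.

Now let $x$ be an equilibrium of $S$, and take $s=\sigma_S(x)$. Lemma 1 and the triangle inequality yield

$$\Gamma\|x-x'\|\le\rho\|\sigma_S(x')-\sigma_{S'}(x')\|+\|\nabla F_S(x')-\nabla F_{S'}(x')\|.$$

Taking $S'=S$ proves uniqueness. For neighbors, the last term is at most $2\mu/n$, and $\|\sigma_S(x')^2-\sigma_{S'}(x')^2\|_1\le2\mu^2/n$. For $a,b\ge\sqrt\epsilon$ we have both $(a-b)^2\le|a^2-b^2|$ and $|a-b|\le|a^2-b^2|/(2\sqrt\epsilon)$. Therefore

$$\|\sigma_S(x')-\sigma_{S'}(x')\|\le\min\{\mu\sqrt{2/n},\ \mu^2/(n\sqrt\epsilon)\}.$$

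Since $f$ is $\mu$-Lipschitz on $\Omega$, (1) follows. ∎

## B Proof of Theorem 2

Fix $S$. Constants here may depend on everything except $t$. We use the following fact: if $u_t\ge0$ and $u_t\le(1-c\eta_t)u_{t-1}+o(\eta_t)$, with $c>0$ and $\eta_t$ regular, then $u_t\to0$. All state variables are bounded, $\|x_t-x_{t-1}\|=O(\eta_t)$, and $\|s_t-s_{t-1}\|=O(\alpha_t)$.

**The parameters track $X_S(s_t)$.** Put $\delta_t=x_t-X_S(s_t)$ and $W_t=\sum_js_{t,j}\delta_{t,j}^2$. Clipping moves no coordinate away from $X_S(s_{t-1})$, and $X_S$ is Lipschitz. Hence

$$W_t\le W_{t-1}-2\eta_t\langle m_t+\lambda s_{t-1}x_{t-1},\delta_{t-1}\rangle+O(\eta_t^2+\alpha_t).$$

For fixed $k$, the differences $x_{t-1}-x_{t-k-1}$ and $\delta_{t-1}-\delta_{t-k-1}$ tend to zero uniformly. Conditioning at time $t-k-1$ therefore gives

$$\mathbb E\langle g_{t-k},\delta_{t-1}\rangle=\mathbb E\langle\nabla F_S(x_{t-1}),\delta_{t-1}\rangle+o(1).$$

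Summing with the geometric momentum weights gives the same identity for $m_t$. By strong convexity and (4),

$$\langle\nabla F_S(x_{t-1})+\lambda s_{t-1}x_{t-1},\delta_{t-1}\rangle\ge\gamma\|\delta_{t-1}\|^2.$$

Since $\alpha_t=o(\eta_t)$, we get $\mathbb EW_t\le(1-c\eta_t)\mathbb EW_{t-1}+o(\eta_t)$. Thus $\delta_t\to0$ in mean square.

**The second moments converge.** Define $\bar v_0=0$ and

$$\bar v_t=(1-\alpha_t)\bar v_{t-1}+\alpha_t\mathbb E_S[\nabla f(x_{t-1},z)^2],\qquad\bar s_t=\sqrt{\bar v_t+\epsilon}.$$

Then $\mathbb E\|v_t-\bar v_t\|^2\le(1-\alpha_t)\mathbb E\|v_{t-1}-\bar v_{t-1}\|^2+O(\alpha_t^2)$. It follows that $v_t-\bar v_t\to0$ and $x_t-X_S(\bar s_t)\to0$ in mean square.

Put $s^\circ=\sigma_S(x_S)$ and $q=\rho/(\rho+\Gamma/L)<1$. Lemma 1 with $S'=S$, together with (5), gives

$$\|\sigma_S(X_S(s))-s^\circ\|\le q\|s-s^\circ\|.$$

The function $u\mapsto(\sqrt u-a)^2$ is convex for $a\ge0$. So $V_t=\|\bar s_t-s^\circ\|^2$ satisfies

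$$V_t\le(1-\alpha_t)V_{t-1}+\alpha_t\|\sigma_S(x_{t-1})-s^\circ\|^2.$$

Hence $\mathbb EV_t\le(1-(1-q^2)\alpha_t)\mathbb EV_{t-1}+o(\alpha_t)$. Therefore $\bar s_t\to s^\circ$ and $x_t\to X_S(s^\circ)=x_S$ in mean square.

By bounded convergence, $\mathrm{gen}_T\to\mathbb E[F(x_S)-F_S(x_S)]$. Theorem 1 and Section 3.2 bound this limit. ∎

## C Proof of Theorem 3

Choose units with $\gamma=R=1$, so that $\lambda=\rho<1$ and $\epsilon\le1$. Let $z$ be uniform on $\{1,\dots,d\}$ with $d=2n$, and set

$$f(x,z)=\tfrac12\|x-\mathbf 1\|^2+Ax_z,\qquad A=4\sqrt n.$$

Up to a constant, this is half the squared distance from $x$ to a random point. We have $\mu\le7\sqrt n$, and Theorems 1 and 2 apply with $L=1$.

The equilibrium condition separates over coordinates. For a coordinate whose index occurs $k$ times in $S$, put

$$T_k(u)=u-1+\frac{kA}n+\rho u\sigma_k(u),\qquad\sigma_k(u)^2=\epsilon+(1-u)^2+\frac{kA}n\big(A-2(1-u)\big).$$

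By (5), $|\sigma_k'|\le1$. Hence $0<T_k'\le2+\sigma_k$ on $[-1,1]$. Since $T_k(1)\ge0$, the equilibrium value $u_k$ is the zero of $T_k$, or $-1$ if there is no zero.

We have $T_0(0)<0$, so $u_0>0$ and $\sigma_0(u_0)\le\sqrt2$. Then $1-u_0\le\sqrt2u_0$, which gives $u_0\ge1/3$. For $k\ge1$ we have $\sigma_k(u_0)^2\ge8$. Thus

$$T_k(u_0)\ge4/\sqrt n+\rho/3,\qquad u_k\le u_0.$$

On $[-1,1]$ we have $\sigma_1^2\le21$ and hence $T_1'\le7$. Therefore $u_0-u_1\ge\frac17(4/\sqrt n+\rho/3)$. This also holds if $u_1=-1$.

Let $K\sim\mathrm{Bin}(n-1,1/d)$ and $P_k=\mathbb P(K=k)$. Then $P_0\ge1/2$ and $P_{k+1}\le P_k/2$. The index of a training example occurs $K+1$ times in law. The index of a fresh example has count $\mathrm{Bin}(n,1/d)$. Consequently,

$$\lim_T\mathrm{gen}_T=A\Big(1-\frac1d\Big)\mathbb E[u_K-u_{K+1}]=A\Big(1-\frac1d\Big)\sum_{k=1}^n(u_0-u_k)(P_{k-1}-P_k).$$

All terms are nonnegative. The first contributes at least $A(u_0-u_1)/8\ge(1+\rho\sqrt n)/42$. Dividing by $\mu^2\le49n$ completes the proof. ∎

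## D Proof of Lemma 2

Let $H$ take two values in $[1,\kappa]$, the larger with probability $\hat p$. In (F) and (C), let $(H_k,e_k)$ be independent copies of $(H,e)$, and put

$$A=\sum_ka_kH_k,\qquad B=\epsilon'+\sum_kw_kH_k^2.$$

In (L), put $A=\mathbb EH$ and $B=\epsilon'+\mathbb EH^2$. In every regime $\Phi_{\epsilon'}(H)=\mathbb E[A/\sqrt B]$.

**Part (a).** Here $\epsilon'=0$, $\mathbb EH=2\kappa/(1+\kappa)$ and $\mathbb EH^2=\kappa$. This settles (L). In the other regimes,

$$|\theta_*-\theta_\kappa|\le\kappa\,\mathbb E|B-\mathbb EB|\le\kappa^3\sqrt{1-\beta_2}.$$

Let $c_k=\mathbb E[H_k/\sqrt B]$. For $k<l$, let $B'$ be $B$ with $H_k$ and $H_l$ exchanged. Since $w_k\ge w_l$,

$$2(c_k-c_l)=\mathbb E\big[(H_k-H_l)(B^{-1/2}-B'^{-1/2})\big]\le0.$$

So $c_k$ is nondecreasing. As $\beta_1\le\beta_2$, the law $(a_k)$ is stochastically smaller than $(w_k)$. Hence $\theta_*=\sum a_kc_k\le\sum w_kc_k<1$. The last step is Cauchy–Schwarz, which is strict when $H_0\ne H_1$.

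**Part (b).** In (F) and (C), adding $e$ changes $A$ by $\sum a_ke_k$ and $B$ by $\sum w_k(2H_ke_k+e_k^2)$. Taylor's formula for $A/\sqrt B$ gives

$$\Phi_{\epsilon'}(H+e)=\Phi_{\epsilon'}(H)+\mathbb E[\psi_{\hat p,\epsilon'}(H)e]+O(\|e\|_\infty\mathbb E|e|),$$

$$\psi_{\hat p,\epsilon'}(h)=\sum_k\mathbb E\big[a_kB^{-1/2}-w_khAB^{-3/2}\ \big|\ H_k=h\big].$$

In (L) the same holds with $\psi_{\hat p,\epsilon'}(h)=B^{-1/2}-hAB^{-3/2}$.

Couple the copies for $\hat p$ and $p$ so that each pair differs with probability $|\hat p-p|$. Passing from $(\hat p,\epsilon')$ to $(p,0)$ then changes $A$ and $B$ by $O(|\hat p-p|+\epsilon')$ in expectation. This remains true with one $H_k$ held fixed. We obtain the first estimate in (2), and (3) with $\psi=\psi_{p,0}$. The second estimate in (2) follows from $B\ge1$.

It remains to choose $h_\pm$. Let $\vartheta(r)$ be the value of $\Phi_0$ on a variable equal to $r$ with probability $p$ and to $1$ otherwise. It is differentiable, with $\vartheta(1)=1$ and $\vartheta(\kappa)<\min\{1,\lambda R\}$. Apply the mean value theorem between $\kappa$ and the last point where $\vartheta=\min\{1,\lambda R\}$. This gives $r\in(1,\kappa)$ with $\vartheta(r)<\lambda R$ and $\vartheta'(r)\neq0$.

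Choose $h_->1$ with $h_+=rh_-<\kappa$. Scale invariance of $\Phi_0$ gives

$$\theta=\vartheta(r),\qquad ph_-\psi(h_+)=\vartheta'(r),\qquad\mathbb E[\psi(H)H]=0.$$

So $\psi(h_-)$ and $\psi(h_+)$ are nonzero and have opposite signs. Take $\zeta=(\psi-\mathbb E\psi(H))/\mathrm{Var}\,\psi(H)$. ∎

## E Proof of Lemma 3

Fix $j$. We treat the maximum in Definition 1; the minimum is symmetric. Write

$$x_{t,j}=\Pi\big(x_{t-1,j}+\eta_t(D_t+\xi_t)\big),$$

where $D_t=\mathbb E_SG_j(x_{t-1})/s_{t-1,j}-\lambda x_{t-1,j}$ in (L), and $D_t=D_j(x_{t-1},x_{t-1})$ otherwise. Both $D_t$ and $\xi_t$ are bounded.

**Step 1: the noise.** Fix $c>0$. For an integer $J$, approximate $-m_{t,j}/s_{t,j}$ by $\hat u_t$ as follows. Keep only the last $J$ gradients in $m_t$, and evaluate them at $x_{t-J}$. In (F) and (C), do the same in $v_t$. In (L), replace $s_t$ by $s_{t-J}$. Put

$$M_t=\hat u_t-\mathbb E[\hat u_t\mid i_1,\dots,i_{t-J}].$$

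The discarded weights are exponentially small in $J$. Over $J$ steps, the change in $x$, and in (L) the change in $s$, tends to zero uniformly. So for a large fixed $J$ we have $|\xi_t-M_t|\le c/8$ for all large $t$. In (C) this holds for all $t\ge J$ once $\eta$ is small.

Along each residue class modulo $J$, the $M_t$ are martingale differences bounded by some $B$. Put $\bar\eta_k=\sup_{t>k}\eta_t$ and $u=c/(4B^2\bar\eta_k)$. By Hoeffding's lemma,

$$\exp\Big(u\sum\eta_t(\pm M_t-c/8)\Big),$$

with the sum running over one class after time $k$, is a supermartingale. Apply the maximal inequality at level $e^{uc/(8J)}$ to each class and sign. It follows that the event

$$E_k:\qquad\Big|\sum_{k<t\le l}\eta_t\xi_t\Big|\le\frac c4\Big(1+\sum_{k<t\le l}\eta_t\Big)\quad\text{for all }l>k$$

fails with probability at most $2Je^{-c'/\bar\eta_k}$, for some $c'>0$ and all large $k$. For regular steps this bound is summable. Thus, almost surely, for every $c>0$ the event $E_k$ holds for all large $k$.

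**Step 2: a barrier.** Let $a>-R$, and consider a window $[k,l]$ with $\sum_{k<t\le l}\eta_t\ge1+4R/c$. Suppose that throughout the window:

- the events $E_t$ hold;
- $\eta_t|D_t+\xi_t|\le\min\{c/4,a+R\}$;
- $D_t\le-c$ whenever $x_{t-1,j}\ge a$.

We claim that $x_{l,j}\le a+c/2$. Assume $x_{l,j}\ge a$, and let $k'\ge k$ be the first index from which the coordinate stays at least $a$ until time $l$. On this stretch clipping can only lower it, so

$$x_{l,j}\le x_{k',j}+\frac c4-\frac{3c}4\sum_{k'<t\le l}\eta_t.$$

If $k'=k$, the right side is below $-R$, which is impossible. So $k'>k$ and $x_{k',j}\le a+c/4$. The claim follows.

**Step 3: regimes (L) and (F).** Let $\Lambda$ be the set of limit points. Suppose Definition 1 fails at $\bar x=\max_\Lambda x_j>-R$. By compactness there is $c>0$ such that $a=\bar x-c>-R$ and $D_j(x,\tilde x)\le-2c$ for all $x,\tilde x\in\Lambda$ with $x_j\ge a$. In (F), continuity gives $D_t\le-c$ whenever $t$ is large and $x_{t-1,j}\ge a$.

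In (L), Steps 1 and 2 also apply to the bounded, unclipped sequence $v_{t,j}$. Its steps are $\alpha_t$, its drift is $\mathbb E_S[G_j(x_{t-1})^2]-v_{t-1,j}$, and its noise is a martingale difference. Hence its limit points lie between the minimum and maximum of $\mathbb E_S[G_j(\tilde x)^2]$ over $\tilde x\in\Lambda$. Since $D_t$ is monotone in $s_{t-1,j}$, the same bound on $D_t$ follows.

Step 2 now gives $\bar x\le\bar x-c/2$, a contradiction.

**Step 4: regime (C).** If the claim fails, there are runs indexed by $q$ with steps $\eta^{(q)}\to0$ and horizons $T_q$, such that $\eta^{(q)}T_q\to\infty$ and $\inf_q\mathbb P(x_{T_q}\notin U)>0$.

Fix $c,A>0$. By Step 1 and a union bound, with probability tending to one the events $E_k$ hold for all coordinates and all $k$ in the last $A/\eta^{(q)}$ steps. A diagonal argument selects one path from each run with $x_{T_q}\notin U$, such that for every $c$ and $A$ these events hold for all large $q$.

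Along these paths, take all limit points of sequences $x_{t_q}$ with $t_q\le T_q$ and $\eta^{(q)}(T_q-t_q)$ bounded. Let $\Lambda$ be the closure of this set. Then $\Lambda\not\subset U$. The argument of Step 3 uses only windows of bounded total step size ending at $t_q$, so it shows that $\Lambda$ is balanced. This contradicts the choice of $U$. ∎

## F Proof of Theorem 4

Choose units with $\gamma=\lambda=1$, and take $h_\pm,\theta,\psi,\zeta$ from Lemma 2. Let $b>0$ be a small constant, put $x^*=\theta+b<R$, and assume $\epsilon\le b^4$. Implied constants depend only on the parameters listed in the theorem. They do not depend on $n$, $b$ or the constant $K$ introduced below.

Fix a smooth function $\pi$ with $0\le\pi'\le1$ and $|\pi''|\le8/b$, such that $\pi(u)=u$ for $u\le\theta+b/4$ and $\pi'(u)=0$ for $u\ge\theta+b/2$.

### F.1 The response of one coordinate

Let $H:S\to\{h_-,h_+\}$ take the value $h_+$ with frequency $\hat p$, where $|\hat p-p|\le b^2$. For a function $e$ on $S$, write

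$$[e]=|\mathbb E_Se|+|\mathbb E_S[He]|.$$

Every function of $H$ is affine in $H$, so $|\mathbb E_S[\psi(H)e]|=O([e])$.

**Lemma 4.** *For small $b$ there is $x^\circ=\theta+O(b^2)$, depending on the sample only through $\hat p$, with the following property. Let $\Lambda$ be balanced, and suppose*

$$G_j(x)=H\cdot(x^*-x_j)+b\pi'(x_j)e(x),$$

*where each $e(x)$ is a function on $S$. Suppose that, for a fixed function $e^\circ$ and all $x\in\Lambda$,*

$$\|e(x)\|_\infty\le b^{3/2},\qquad\mathbb E_S|e(x)|\le\delta,\qquad[e(x)-e^\circ]\le\delta'.$$

*Then every $x\in\Lambda$ satisfies $x_j=x^\circ+\mathbb E_S[\psi(H)e^\circ]+O(\delta'+\sqrt b\,\delta)$.*

*Proof.* Put $G(u,e)=H\cdot(x^*-u)+b\pi'(u)e$, with $\|e\|_\infty\le b^{3/2}$. At every example, $G(u,e)$ has the sign of $x^*-u$ and decreases in $u$. The drift is therefore negative when $x_j>x^*$ and positive when $x_j<0$. By Definition 1, $0\le x_j\le x^*$ on $\Lambda$.

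Let $u=\max_\Lambda x_j$. Take $x,\tilde x$ from Definition 1, and put $e=e(x)$ and $\tilde e=e(\tilde x)$. In (F) and (C) we have $u\le\Phi_\epsilon(G(u,e))$. In (L), since $G(\tilde x_j,\tilde e)\ge G(u,\tilde e)\ge0$, we have

$$u\le\frac{\mathbb E_SG(u,e)}{\sqrt{\epsilon+\mathbb E_S[G(u,\tilde e)^2]}}.$$

If $u\ge\theta+b/2$, then $\pi'(u)=0$, and either bound gives $u\le\Phi_0(H)=\theta+O(b^2)$. This is impossible, so $u<\theta+b/2$.

Set

$$\omega=\frac{b\pi'(u)}{x^*-u}\in[0,2],\qquad\epsilon'=\frac{\epsilon}{(x^*-u)^2}\le4b^2.$$

Divide numerator and denominator by $x^*-u$. In (L), replacing $\tilde e$ by $e$ changes $\mathbb E_S[(H+\omega\tilde e)^2]$ by $O(\delta'+b\delta)$. In every regime, (3) then yields

$$u\le B(u)+\omega\,\mathbb E_S[\psi(H)e]+O(\delta'+b\delta),\qquad B(u):=\Phi_{\epsilon/(x^*-u)^2}(H).$$

By (2), on $u\le\theta+b/2$ we have $B=\theta+O(b^2)$ and $B'=O(b)$. Let $x^\circ$ be the unique fixed point of $B$ there. We also have

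$$|\omega-1|\le4|u-\theta|/b=O(b+|u-x^\circ|/b),\qquad|\mathbb E_S[\psi(H)e]|=O(\min\{\delta,b^{3/2}\}).$$

Put $Z=\mathbb E_S[\psi(H)e^\circ]$, so that $Z=\mathbb E_S[\psi(H)e]+O(\delta')=O(\delta+\delta')$. Combining these estimates gives

$$u-x^\circ-Z\le O\big(\delta'+\sqrt b\,\delta+\sqrt b\,|u-x^\circ-Z|\big).$$

For small $b$ this proves the upper bound. For $u=\min_\Lambda x_j$, the drift inequality and the comparison between $G(\tilde x_j,\tilde e)$ and $G(u,\tilde e)$ are both reversed. The same estimates give the lower bound. ∎

### F.2 The problem

We use Spielman's theorem [24] in the following form. There are absolute constants $C_0$ and $\delta_0\in(0,1]$ such that, for every $m$, some map $\{\pm1\}^m\to\{\pm1\}^{m'}$ with $m\le m'\le C_0m$ has two properties. It is computed by a Boolean circuit with at most $C_0m$ gates of fan-in at most two. The images of distinct inputs differ in at least $\delta_0m'$ positions.

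**The circuit.** Take $m=2n$ and $\ell=\lceil\log_2n\rceil$. Prepend a chain of $\ell$ nodes to each input, with each node copied by the next. The first nodes of these chains are the *sources*, labeled $1,\dots,2n$. All other nodes are *gates*. Append a chain of $\ell$ copy gates to each output, and let $\mathcal O$ be the set of these $N=m'\ell$ gates. Insert $O(n)$ more copy gates so that every node has at most two children. The circuit has $O(N)=O(n\log n)$ nodes.

For $I\subset\{1,\dots,2n\}$, let $\nu_j(I)\in\{\pm1\}$ be the value of node $j$ when exactly the sources in $I$ equal $+1$. For $I\ne I'$,

$$\sum_{j\in\mathcal O}(\nu_j(I)-\nu_j(I'))^2\ge4\delta_0N.\tag{6}$$

Give each source the scale $r_j=2^{-\ell}b^2\le b^2/n$. Double the scale at each step along its chain, and give all remaining nodes the scale $b^2$. A child's scale is then once or twice its parent's. Finally, color the nodes with three colors in topological order, so that each node differs in color from its parents.

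**The data.** An example is $z=(i,H^{(1)},H^{(2)},H^{(3)})$, with independent components. The label $i$ is uniform on $\{1,\dots,2n\}$. Each $H^{(k)}$ equals $h_+$ with probability $p$ and $h_-$ otherwise. Write $H_j$ for the variable indexed by the color of node $j$.

**The loss.** Each node $j$ has two coordinates $x_j^+,x_j^-$, so $d=O(N)$. Put

$$y_j=\frac{\pi(x_j^+)-\pi(x_j^-)}{2r_j}.$$

Fix three smooth functions, with $K\ge1$ to be chosen:

- $\chi:\mathbb R\to[-1,1]$ is odd and equals $1$ on $[1/2,\infty)$;
- $\tau(y)=y$ on $[-K,K]$, with $|\tau|\le2K$, $|\tau'|\le1$ and $|\tau''|\le2$ everywhere;
- $\varphi:\mathbb R\to[0,1]$ has $\varphi(0)=1$ and vanishes on $[\delta_0/2,\infty)$.

For a gate $j$, let $Q_j\in[-1,1]$ be the multilinear extension of its truth table, evaluated at the values $\chi(y_k)$ of its parents. Define

$$\phi_j=\begin{cases}y_j\big(2n\,\mathbf 1\{i=j\}/\psi(H_j)-\zeta(H_j)\big)&\text{for a source }j,\\ \tau(y_j)\,\zeta(H_j)\,Q_j&\text{for a gate }j,\end{cases}$$

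$$W_i=N\sum_{I\ni i}\varphi\Big(\frac1N\sum_{j\in\mathcal O}(\chi(y_j)-\nu_j(I))^2\Big),\qquad\phi=\sum_jr_j^2\phi_j+b^5W_i.$$

The loss is

$$f(x,z)=\sum_j\frac{H_j}2\Big((x_j^+-x^*)^2+(x_j^--x^*)^2\Big)-2b\,\phi.$$

**Gradients.** By (6), the summands of $W_i$ have disjoint supports, so $0\le W_i\le N$. In the variables $w_j=\chi(y_j)-\nu_j(I)\in[-2,2]$, a summand has gradient $2\varphi'w$ and Hessian $2\varphi'\mathrm{Id}+4\varphi''ww^\top/N$. Hence, as a function of $y$, $W_i$ has partial derivatives $O(1)$ and Hessian norm $O(1)$.

With $e_j=r_j^{-1}\partial\phi/\partial y_j$, we have

$$-\frac{\partial f}{\partial x_j^\pm}=H_j\cdot(x^*-x_j^\pm)\pm b\pi'(x_j^\pm)e_j,\qquad e_j=r_j\frac{\partial\phi_j}{\partial y_j}+e_j'.\tag{7}$$

The remainder $e_j'$ has two parts. The term $W_i$ contributes $O(br_j)$. Each child $k$ contributes $\zeta(H_k)$ times a coefficient of size $O(Kr_j)$ that does not depend on $z$. Since sources have $nr_j\le b^2$, it follows that $\|e_j\|_\infty=O(Kb^2)$ for every node. This is at most $b^{3/2}$ once $b$ is small in terms of $K$.

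**Hessians.** First view $\phi$ as a function of the variables $\pi(x_j^\pm)$. The source terms are linear. Each gate term $r_j^2\phi_j$ involves at most six variables and has second derivatives $O(K)$. Each variable occurs in at most three such terms. The term $b^5W_i$ has Hessian norm $O(b)$. So the Hessian of $2b\phi$ in these variables has norm $O(Kb)$.

Passing to $x$ multiplies this matrix on both sides by a diagonal contraction. It also adds the diagonal entries $\pm b\pi''(x_j^\pm)e_j=O(Kb^2)$. Since $1<h_-<h_+<\kappa$, all eigenvalues of $\nabla^2f$ lie in $[1,\kappa]$ when $b$ is small.

At $x=x^*\mathbf 1$ we have $y=0$, $\phi=0$ and $\pi'=0$. So every loss and its gradient vanish there. This proves item 1 and gives $\mu^2\le4\kappa^2R^2d=O(N)$.

### F.3 Balanced sets encode the sample

Call $S$ *typical* if the empirical law of $(H^{(1)},H^{(2)},H^{(3)})$ is within $b^2$ of the true law in $\ell_1$. The expected distance is at most $\sqrt{8/n}$, so $S$ is typical with probability at least $0.95$ for large $n$.

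Let $I_S$ be the set of labels in $S$. We claim that, for typical $S$, every balanced set $\Lambda$ lies in the open set

$$U_S=\{x:\ \nu_j(I_S)\,y_j>1/2\text{ for all nodes }j\}.$$

Fix a node $j$, and take $H=H_j$ in Lemma 4. A child $k$ has a different color, so $\mathbb E\zeta(H_k)=\mathbb E[H_j\zeta(H_k)]=0$. Typicality gives $[\zeta(H_k)]=O(b^2)$. Provided $K\sqrt b\le1$, we obtain

$$\|e_j'\|_\infty=O(Kr_j),\qquad[e_j']=O(br_j).\tag{8}$$

Also $\mathbb E_S[\psi(H_j)\zeta(H_j)]=1+O(b^2)$. Both coordinates of node $j$ have the same $x^\circ$.

**Choice of $K$.** For a gate,

$$\partial\phi_j/\partial y_j=\tau'(y_j)\zeta(H_j)Q_j=O(1).$$

Apply Lemma 4 with $e^\circ=0$, $\delta=O(Kr_j)$ and $\delta'=O(r_j)$. As $K\sqrt b\le1$, it gives $|x_j^\pm-x^\circ|\le C_1r_j$ on $\Lambda$, with $C_1$ independent of $K$ and $b$. Fix $K=\max\{1,C_1\}$, and then take $b$ sufficiently small. On $\Lambda$, every gate now satisfies

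$$x_j^\pm\le\theta+b/4,\qquad y_j=\frac{x_j^+-x_j^-}{2r_j}\in[-K,K],\qquad\tau'(y_j)=1.$$

**Sources.** Suppose label $j$ occurs $k_j$ times in $S$. The function $\partial\phi_j/\partial y_j$ does not depend on $x$. Apply Lemma 4 with $e^\circ=\pm r_j\,\partial\phi_j/\partial y_j$. By (8), we may take $\delta=O((k_j+K)r_j)$ and $\delta'=O(br_j)$. This gives

$$x_j^\pm=x^\circ\pm r_j(2k_j-1)+O\big(\sqrt b\,(k_j+K)r_j\big).$$

Since $k_jr_j\le b^2$, both coordinates lie below $\theta+b/4$. Hence $y_j=2k_j-1+O(\sqrt b\,(k_j+K))$. For small $b$, this is below $-1/2$ if $k_j=0$ and above $1/2$ otherwise.

**Gates.** Proceed in topological order. If the claim holds for the parents of $j$, then $Q_j=\nu_j(I_S)$ on $\Lambda$. Apply Lemma 4 with $e^\circ=\pm r_j\nu_j(I_S)\zeta(H_j)$, $\delta=O(Kr_j)$ and $\delta'=O(br_j)$. It gives $y_j=\nu_j(I_S)+O(K\sqrt b)$. This proves the claim.

### F.4 The generalization error

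By Lemma 3, $\mathbb P(x_T\in U_S)\ge0.9$ for all large $T$. In (C) this holds for all small $\eta$, because there are only finitely many samples.

On $U_S$ we have $W_i=N\mathbf 1\{i\in I_S\}$. Every training label lies in $I_S$, while a fresh label does so with probability at most $1/2$. So the term $-2b^6W_i$ of the loss contributes at least $b^6N$ to $F-F_S$ on $U_S$. Elsewhere it contributes at least $-2b^6N$.

The only other part of $f$ that depends on the label is $-4bnr_i^2y_i/\psi(H_i)$. It is $O(1)$ on $\Omega$, because $|y_i|\le R/r_i$ and $nr_i\le b^2$. The rest of $f$ is $O(N)$ on $\Omega$ and depends on $z$ only through $(H^{(1)},H^{(2)},H^{(3)})$. Its expected contribution is therefore $O(N/\sqrt n)$. Altogether, for $n\ge n_0$,

$$\liminf_T\mathrm{gen}_T\ge0.7\,b^6N-O(1+N/\sqrt n)\ge b^6N/2.$$

Since $\mu^2=O(N)$ and $b$ does not depend on $n$, this proves item 2.

Finally, run the method on the same problem without decay. By (7), each negative partial derivative has the sign of $x^*-x_j^\pm$ at every example. The drift has the same sign, so $\{x^*\mathbf 1\}$ is the only balanced set. Lemma 3 gives item 3. ∎
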